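# Robust Algebraic Program Analysis for Arbitrary Flow Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analysis is robust if a simulation between two programs is also a simulation between their computed summaries. Kincaid and Zhu proved that algebraic program analyses are robust on reducible flow graphs, for stuttering simulations that preserve loops. They left irreducible graphs and termination analysis open. This paper removes both restrictions for analyses that have conjunction and whose operators are sound, robust, and exact on trivial loops. We give an algorithm, *block elimination*, that is at least as precise as vertex elimination in every order and preserves every stuttering simulation between arbitrary flow graphs. Its termination summary preserves every such simulation that has no cycle of stuttering steps.

Block elimination takes exponential time. We show that this cost and the use of conjunction are both unavoidable for algorithms that evaluate a circuit determined by the graph and are as precise as vertex elimination. For simulations without stuttering, the optimal worst-case number of iteration operations on graphs with $n$ non-root vertices is exactly $3^n-2^n$. With stuttering and $m$ edges, $2n\le m\le n^2$, it is $2^{m\pm O(n)}$. We also characterize the simulations that vertex elimination itself preserves. For transition formulas, we extend the main result to changes of variables that depend on the control location.

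## 1 Introduction

A program that has been verified is usually edited afterwards: a loop is rotated, a block is duplicated, or a compiler rearranges the jumps. If the old program simulates the new one, then a user may expect the analyzer to prove whatever it proved before. This paper asks how far that expectation can be met, and at what cost.

Kincaid and Zhu [2026] call an analysis *robust* when it preserves such relationships. Their main result (Theorem 5 of their paper) says that if the operators of a Pre-Kleene algebra are robust, then so are the summaries that vertex elimination computes with them. The result has three restrictions:

- *(Reducibility)*: Both flow graphs must be reducible. On irreducible graphs, even renaming the vertices can change the summaries.
- *(Loop preservation)*: The simulation must respect loop headers and nesting, and all paths around a loop must be unrolled equally often.
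- *(Finite paths)*: Termination analysis is not covered.

They pose the first and third as open problems. Our contributions are as follows. Throughout, iterating the identity is assumed to give the identity ($1^*=1$), and the empty loop is assumed to be recognized as terminating ($0^\omega=0$).

- (Section 4) For arbitrary graphs and elimination orders, we determine exactly which maps vertex elimination preserves in all Pre-Kleene algebras. The theorem of Kincaid and Zhu is a special case, and one of its hypotheses turns out to be unnecessary.
- (Section 5) Our main result applies to robust analyses with meets (conjunction). It gives a sound algorithm that is at least as precise as every elimination order and is robust under **all** stuttering simulations between **all** flow graphs. For termination, the simulation must have no cycle of stuttering steps, and this condition is necessary. The transitivity and unrolling laws of Pre-Kleene algebra are not needed.
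- (Section 6) We prove lower bounds for algorithms that evaluate a circuit determined by the graph and are as precise as vertex elimination. Dropping either reducibility or loop preservation forces exponentially many iteration operations and exponentially many meets. In this model, the number of iteration operations that we use is exactly optimal without stuttering, and optimal up to a factor $2^{O(n)}$ with stuttering.
- (Section 7) For transition formulas, we allow a different affine change of variables at each vertex. If the precision guarantee is given up, one iteration operation on a formula of polynomial size suffices for robust summaries of finite paths.

### 1.1 Related Work

*Algebraic program analysis.* Summarization by elimination follows Tarjan [1981], and Zhu and Kincaid [2021] extended it to infinite paths. Cyphert et al. [2019] showed that precision depends on the choice of path expression, and used the Pre-Kleene laws to justify an improving transformation. The robustness framework, stuttering simulations of weighted flow graphs, and the polyhedral operator in our examples are taken from Kincaid and Zhu [2026]. To our knowledge, their theorem is the strongest earlier result of its kind.

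*Program transformation and analysis.* Amato et al. [2010], Monniaux and Le Guen [2012], and Ranzato and Zanella [2018] improve precision by analyzing a program under transformations of its variables and combining the results. We apply this idea to quotients of the control flow. Excluding infinite stuttering is standard in temporal verification [Browne et al. 1988]. Section 7 uses the folklore reduction of a program to one loop [Harel 1980], with one block of coordinates per location, as in the matrix encoding of affine programs by Hrushovski et al. [2018]. Abstraction by change of variables is also studied by Sankaranarayanan [2012].

*Automata and regular expressions.* Our elimination step is the block formula for the star of a matrix [Conway 1971], with the star of the pivot block over-approximated. Compatibility of matrix iteration with simulations is the *functorial* property of iteration theories [Bloom and Ésik 1993], whose identities are not available here. Our lower bounds locate a starred subexpression that covers all paths of a strongly connected graph, in the spirit of McNaughton [1967] and Ehrenfeucht and Zeiger [1976]. Those works bound star height and expression size. They do not give exponential bounds for circuits, where $n$ stars suffice if robustness is not required.

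## 2 Overview

This section shows a small edit that defeats vertex elimination. Consider two programs:

```
H:  while (*) { z += 2; }
G:  while (*) { z += 2; if (*) z += 2; }
```

Identify a set $S\subseteq\mathbb Q$ with the transition formula $z'-z\in S$. Choice is then union, sequencing is elementwise addition, and conjunction is intersection. On these formulas, the polyhedral iteration operator of Kincaid and Zhu [2026, Section 2] is

$$S^*=\{0\}\cup\bigcup_{k\ge1}k\cdot\mathit{conv}(S),\tag{1}$$

where $\mathit{conv}$ is the closed convex hull.

Let $a=\{2\}$. The loop of $H$ is a vertex $x$ with a self-loop of weight $a$. Its summary is $a^*=2\mathbb N$, so the analysis proves that $z$ changes by an even amount. The loop of $G$ has a header $u$ and edges $u\to u$, $u\to v$, and $v\to u$, all of weight $a$. Sending both $u$ and $v$ to $x$ is a simulation.

Eliminating $v$ first gives the summary $(a+aa)^*=\{0\}\cup[2,\infty)$ at $u$. Eliminating $u$ first gives $2\mathbb N\cup[8,\infty)$. Both contain $9$, so even the conjunction over all elimination orders loses the invariant.

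The remedy is to eliminate $u$ and $v$ *together*, iterating the sum of all edges inside the block $\{u,v\}$. This sum is $a$, and we recover $2\mathbb N$. An analyzer that sees only $G$ does not know which vertices came from the same vertex of $H$, so it conjoins the results for all choices of blocks. Section 6 shows that, for algorithms that see only the graph structure, this search is unavoidable.

## 3 Background and Notation

### 3.1 Robust Analyses

We spell out the concrete categories of Kincaid and Zhu as families of relations. A **robust analysis** over a category $\mathbf B$ assigns to each object $X$ an idempotent semiring $A_X$ with a unary operation $(-)^*$. It assigns to each arrow $f:X\to Y$ a relation $\Vdash_f$ between $A_X$ and $A_Y$. We read $a\Vdash_f b$ as "$b$ simulates $a$ modulo $f$", and require:

- The relation of an identity arrow is the semiring order $\le$, and $a\Vdash_f b\Vdash_g c$ implies $a\Vdash_{g\circ f}c$.
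- The operations $0$, $1$, $+$, $\cdot$, and $(-)^*$ preserve each relation $\Vdash_f$. In particular, they are monotone.
- We have $a^k\le a^*$ for all $k\ge0$, and $1^*=1$. Hence $0^*=1$.

The analysis is **Pre-Kleene** if also $a^*a^*=a^*$ (*transitivity*) and $(a^k)^*\le a^*$ for $k\ge0$ (*unrolling*). These are the robust algebraic analyses of Kincaid and Zhu that satisfy $0^*=1$. Their proof also uses this convention, when it eliminates a vertex without a self-loop. Unrolling with $k=0$ then gives $1^*=1$.

For termination, an analysis also has a left $A_X$-module $M_X$ (a join-semilattice with $0$) and a map $(-)^\omega:A_X\to M_X$ with $0^\omega=0$. The modules carry relations $\Vdash_f$ that satisfy the first requirement above and are preserved by $0$, $+$, the action, and $(-)^\omega$. In the Pre-Kleene case we require $(a^k)^\omega\le a^\omega$ for $k\ge1$. Taking $M_X=\{0\}$ recovers an analysis of finite paths only.

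An analysis **has meets** if every $A_X$ and $M_X$ has binary greatest lower bounds $\wedge$, and these preserve the relations $\Vdash_f$. We often use two consequences for finite families. If $a_i\Vdash_f b$ for all $i$, then $\sum_i a_i\Vdash_f b$. If $a\Vdash_f b_i$ for all $i$ in a non-empty set, then $a\Vdash_f\bigwedge_i b_i$.

**Example 3.1 (Transition formulas).** Let $A_X$ and $M_X$ be the transition formulas and state formulas over the variables $X$, up to equivalence. We view them as relations on, and subsets of, $\mathbb Q^X$. The action is preimage and the meet is conjunction. For a linear map $f$, the statement $F\Vdash_f F'$ means that $f$ maps the transitions (or states) of $F$ into those of $F'$. We require $F^\omega$ to contain every state from which $F$ has an infinite run. The polyhedral operator is one robust, Pre-Kleene choice of $(-)^*$ [Kincaid and Zhu 2026, Section 6.1].

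### 3.2 Flow Graphs and Simulations

A **shape** $(V,E,r)$ is a finite directed graph with a root $r$ that has no incoming edge and reaches every vertex. A **flow graph** is a shape with weights $w:E\to A_X$. We write $n=|V|-1$ and $m=|E|$. The weight $w(\pi)$ of a path is the product of its edge weights.

A **map** $(h,E_0)$ between shapes $G$ and $H$ consists of a root-preserving function $h:V_G\to V_H$ and a set $E_0\subseteq E_G$ of **silent** edges. A silent edge $(u,v)$ must have $h(u)=h(v)$. Every other edge $e=(u,v)$ must have an image $h(e)=(h(u),h(v))\in E_H$. The image $h(\pi)$ of a path omits its silent edges. The map is **strict** if $E_0=\emptyset$, and **divergence-free** if $E_0$ contains no cycle.

A **stuttering simulation** $(h,E_0,f)$ between flow graphs is a map together with an arrow $f$ such that $w_G(e)\Vdash_f1$ for silent $e$, and $w_G(e)\Vdash_f w_H(h(e))$ for all other $e$. The set $E_0$ records what Kincaid and Zhu call a witness. An algorithm that computes summaries $s_G:V_G\to A_X$ is **robust** under this simulation if $s_G(v)\Vdash_f s_H(h(v))$ for all $v$.

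### 3.3 Vertex Elimination

An **order** on a shape is a total order $<$ on its vertices in which the root is greatest. Vertices are eliminated from least to greatest. For an initial segment $U$ not containing $r$, we define weights $w_U(p,q)$ for $p\notin U$ and $q\in V$. Let $w_\emptyset$ be $w$, extended by $0$ on non-edges. If $v\ne r$ is the next vertex after $U$, its **body** is $b_v=w_U(v,v)$, and

$$w_{U\cup\{v\}}(p,q)=\begin{cases}w_U(p,q)+w_U(p,v)\,b_v^*\,w_U(v,q)&q\ne v,\\ w_U(p,v)\,b_v^*&q=v.\end{cases}$$

Set $b_r=0$ and $[\![G]\!]_<(r)=1$. The remaining summaries are

$$[\![G]\!]_<(v)=w_{V\setminus\{r\}}(r,v),\qquad[\![G]\!]^\omega_<=\sum_v[\![G]\!]_<(v)\,b_v^\omega .$$

We also recall the hypotheses of Kincaid and Zhu. A vertex $v$ *dominates* $u$ if it lies on every path from $r$ to $u$. A *local cycle* of $v$ is a non-empty closed path at $v$ whose vertices are all dominated by $v$. It is *primitive* if $v$ is not an interior vertex. Let $L_G(v)$ be the set of vertices on local cycles of $v$. A shape is **reducible** if every non-empty closed path has a vertex that dominates all its vertices. An order is **admissible** if $u\in L_G(v)$ implies $u\le v$. A map is **loop-preserving** if:

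- *(Loop membership)* $u\in L_G(v)$ implies $h(u)\in L_H(h(v))$.
- *(Non-nesting)* If $u\in L_G(v)\setminus\{v\}$ and $h(u)=h(v)$, then $L_G(u)=\emptyset$.
- *(Consistent unrolling)* For each $v$ there is $k\ge1$ such that the image of every primitive local cycle of $v$ has exactly $k$ edges with source $h(v)$.

## 4 Robustness of Vertex Elimination

This section determines what can be achieved without changing the algorithm. In an ordered shape, a **$v$-cycle** is a non-empty path from $v$ to $v$ whose interior vertices are all smaller than $v$.

**Definition 1.** A map between ordered shapes is **uniform** if for each vertex $v$ there is $k_v\ge0$ such that the image of every $v$-cycle is a concatenation of exactly $k_v$ many $h(v)$-cycles.

**Theorem 1 (Vertex elimination).** *For a map $(h,E_0)$ between arbitrary ordered shapes $G$ and $H$, the following are equivalent.*

1. *The map is uniform.*
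2. *In every Pre-Kleene robust analysis, for all weights and all $f$ that make $(h,E_0,f)$ a stuttering simulation, $[\![G]\!]_<(v)\Vdash_f[\![H]\!]_<(h(v))$ for all $v$.*

*If the map is uniform and divergence-free, then in (2) we also have $[\![G]\!]^\omega_<\Vdash_f[\![H]\!]^\omega_<$.*

The proof is in Appendix A.1. By the next proposition, the theorem of Kincaid and Zhu follows, and Non-nesting can be deleted from its hypotheses.

**Proposition 1.** *A map between reducible shapes with admissible orders is uniform if it satisfies Loop membership and Consistent unrolling.*

*Proof.* Let $\pi$ be a $v$-cycle, and let $u$ be a vertex of $\pi$ that dominates all its vertices. Then $v\in L_G(u)$, so $v\le u$, and therefore $u=v$. Thus $\pi$ is a primitive local cycle of $v$. By Loop membership and admissibility, every vertex of $h(\pi)$ is at most $h(v)$. Cutting $h(\pi)$ at its visits to $h(v)$ therefore yields $h(v)$-cycles. By Consistent unrolling, their number does not depend on $\pi$. ∎

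## 5 Robustness Under All Stuttering Simulations

This section defines block elimination and proves the main result. Fix a robust analysis with meets.

### 5.1 Block Elimination

For $F\subseteq E$, let $W_F$ be the $V\times V$ matrix of the weights of edges in $F$, with $0$ elsewhere. Let $W=W_E$, and let $I$ be the identity matrix. We write $P[T,T']$ for a submatrix and $N[T]$ for a subvector. Order and meets are taken entrywise. For a square matrix $Q$, let $\Sigma Q$ be the sum of its entries, and define a matrix and a vector by

$$Q^\circledast(p,q)=(\Sigma Q)^*,\qquad Q^\Omega(p)=(\Sigma Q)^\omega.\tag{2}$$

The algorithm has two parameters: a set $Z$ of edges, which is a guess at the silent edges, and a set $U$ of eliminated vertices. A **$(Z,U)$-path** is a path in which every edge outside $Z$ ends in $U$. We compute a matrix $P_{Z,U}$ that summarizes the finite $(Z,U)$-paths and a vector $N_{Z,U}$ that summarizes the infinite ones.

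**Definition 2 (Block elimination).** Let $Z\subseteq E$.

- Let $P_{Z,\emptyset}(p,q)=(I+W_Z)^\circledast(p,q)$ if $Z$ contains a possibly empty path from $p$ to $q$, and $0$ otherwise.
- Let $N_{Z,\emptyset}(p)=(I+W_Z)^\Omega(p)$ if $Z$ contains an infinite path from $p$, and $0$ otherwise.

For $\emptyset\ne T\subseteq U\subseteq V$, put $P=P_{Z,U\setminus T}$, $N=N_{Z,U\setminus T}$, $D=(PW_{E\setminus Z})[V,T]$, and $Q=D[T,T]$. Define

$$P_{Z,U,T}=P+D\,Q^\circledast P[T,V],\qquad N_{Z,U,T}=N+D\,\bigl(Q^\Omega+Q^\circledast N[T]\bigr),\tag{3}$$

$$P_{Z,U}=\bigwedge_{\emptyset\ne T\subseteq U}P_{Z,U,T},\qquad N_{Z,U}=\bigwedge_{\emptyset\ne T\subseteq U}N_{Z,U,T}.$$

The summaries of $G$ are

$$\mathcal B(G)(v)=\bigwedge_{Z\subseteq E}P_{Z,V}(r,v),\qquad\mathcal B^\omega(G)=\bigwedge_{Z\subseteq E}N_{Z,V}(r).$$

The **strict variant** is $\mathcal B_0(G)(v)=P_{\emptyset,V\setminus\{r\}}(r,v)$ and $\mathcal B_0^\omega(G)=N_{\emptyset,V\setminus\{r\}}(r)$.

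Since $1^*=1$, we have $P_{\emptyset,\emptyset}=I$ and $N_{\emptyset,\emptyset}=0$. The strict variant starts from these values directly.

### 5.2 Soundness, Precision, and Robustness

**Theorem 2 (Main theorem).** *In every robust analysis with meets, Pre-Kleene or not, the following hold for arbitrary flow graphs $G$ and $H$.*

1. *(Soundness) We have $w(\pi)\le\mathcal B(G)(v)$ for every path $\pi$ from $r$ to $v$. For transition formulas, $\mathcal B^\omega(G)$ contains every initial state from which $G$ has an infinite execution.*
2. *(Precision) For every order $<$,*
$$\mathcal B(G)\le\mathcal B_0(G)\le[\![G]\!]_<\qquad\text{and}\qquad\mathcal B^\omega(G)\le\mathcal B_0^\omega(G)\le[\![G]\!]^\omega_<.$$
3. *(Robustness) For every stuttering simulation $(h,E_0,f)$ from $G$ to $H$ and every vertex $v$,*
$$\mathcal B(G)(v)\Vdash_f\mathcal B(H)(h(v)).$$
*If the simulation is divergence-free, then $\mathcal B^\omega(G)\Vdash_f\mathcal B^\omega(H)$. If it is strict, then both statements also hold for the strict variant.*
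4. *(Cost) Block elimination applies each of $(-)^*$ and $(-)^\omega$ at most $2^m3^{n+1}$ times. The strict variant applies each $3^n-2^n$ times. Each application is accompanied by $O(n^3)$ other operations.*

*Proof.* Parts (1) and (2) are proved in Appendix A.2. Part (4) holds because a set of size $k$ has $3^k-2^k$ pairs of subsets $\emptyset\ne T\subseteq U$, and each $Z$ needs one further application for its base case. We prove (3).

Primes denote objects of $H$. Suppose $h$ maps the row and column indices of a matrix $P$ into those of a matrix $P'$. Write $P\Vdash P'$ if $P(p,q)\Vdash_fP'(h(p),h(q))$ for all $p,q$, and likewise for vectors. Sums and meets preserve this relation. So do products, because each summand of $(PR)(p,q)$ satisfies

$$P(p,t)R(t,q)\Vdash_fP'(h(p),h(t))\,R'(h(t),h(q))\le(P'R')(h(p),h(q)).$$

Moreover, $Q\Vdash Q'$ implies $\Sigma Q\Vdash_f\Sigma Q'$, and so

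$$Q\Vdash Q'\quad\Longrightarrow\quad Q^\circledast\Vdash (Q')^\circledast\ \text{ and }\ Q^\Omega\Vdash (Q')^\Omega.\tag{4}$$

Fix $Z'\subseteq E_H$, and let $Z=E_0\cup\{e\in E_G\setminus E_0:h(e)\in Z'\}$. The definition of a stuttering simulation gives

$$I+W_Z\Vdash I+W'_{Z'},\qquad W_{E_G\setminus Z}\Vdash W'_{E_H\setminus Z'}.\tag{5}$$

We claim that for every $U'\subseteq V_H$ and $U=h^{-1}(U')$ we have $P_{Z,U}\Vdash P'_{Z',U'}$, and also $N_{Z,U}\Vdash N'_{Z',U'}$ in the divergence-free case. The proof is by induction on $|U'|$.

Suppose $U'=\emptyset$. A path in $Z$ from $p$ to $q$ maps to a path in $Z'$ from $h(p)$ to $h(q)$. In the divergence-free case, an infinite path has infinitely many non-silent edges, so its image is infinite. The claim now follows from (4) and (5).

Suppose $U'\ne\emptyset$. It suffices to show $P_{Z,U}\Vdash P'_{Z',U',T'}$ for each non-empty $T'\subseteq U'$. Let $T=h^{-1}(T')$, so that $U\setminus T=h^{-1}(U'\setminus T')$.

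- If $T=\emptyset$, the induction hypothesis gives $P_{Z,U}\Vdash P'_{Z',U'\setminus T'}\le P'_{Z',U',T'}$.
- If $T\ne\emptyset$, the induction hypothesis and (5) give $P\Vdash P'$, $D\Vdash D'$, and $Q\Vdash Q'$ for the matrices in (3). By (4), we obtain $P_{Z,U}\le P_{Z,U,T}\Vdash P'_{Z',U',T'}$.

The same two cases apply to $N$, using the second equation of (3). This proves the claim.

Taking $U'=V_H$ gives $\mathcal B(G)(v)\le P_{Z,V_G}(r_G,v)\Vdash_fP'_{Z',V_H}(r_H,h(v))$. Now take the meet over all $Z'$. The argument for $\mathcal B^\omega$ is the same.

For a strict simulation, $Z'=\emptyset$ gives $Z=\emptyset$. Every non-root vertex of $G$ has an incoming edge, so its image is not the root. The claim for $U'=V_H\setminus\{r_H\}$ is therefore the statement about the strict variant. ∎

*Analyses without meets.* A set $Z$ and an ordered partition of $V$ into blocks determine a summary by (3) alone, in polynomially many operations and with no meets. The proof above shows that each such summary of $H$ simulates the summary of $G$ given by the pulled-back set and partition. Without meets, the guarantee thus holds for the finite *set* of these summaries.

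**Example 5.1 (Divergence-freedom is necessary).** Take any map with a silent cycle. Give the silent edges weight $z'=z$, and give all other edges of $G$ and $H$ weight $z>0\wedge z'=z-1$. This is a stuttering simulation with $f$ the identity. The graph $H$ terminates from every state. For large $z$, however, $G$ can reach the silent cycle and stay on it forever. So no sound analysis that proves termination of $H$ is robust under this map.

## 6 The Cost of Robustness

This section shows that the exponential cost and the use of meets are forced by the guarantees, within the following model.

A **circuit** for a shape is a directed acyclic graph of gates, with one output gate for each vertex. Its inputs are $0$, $1$, and the edges of the shape. Its other gates are binary $+$, $\cdot$, $\wedge$, and unary $(-)^*$. Each gate has a **language** over $E$, obtained by reading the operations as union, concatenation, intersection, and Kleene closure.

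A **generic algorithm** assigns to each shape a circuit whose output language at $v$ contains all paths from $r$ to $v$. It summarizes a flow graph by evaluating this circuit on the weights. Constructing the circuit may take any amount of time. The algorithm is **competitive** if each shape has an order $<$, admissible when the shape is reducible, such that the outputs are always at most $[\![-]\!]_<$. Both $\mathcal B$ and $\mathcal B_0$ are generic and competitive.

Let $K_n$ be the shape with $n$ non-root vertices and all edges, including self-loops, that do not enter the root.

**Theorem 3 (Lower bounds).** *Consider a competitive generic algorithm. Competitiveness and robustness are required in all Pre-Kleene robust analyses with meets.*

1. *If it is robust under all strict simulations, then its circuit for $K_n$ has at least $3^n-2^n$ star gates.*
2. *Suppose it is robust under loop-preserving stuttering simulations between arbitrary flow graphs. For $n\ge2$ and $2n\le m\le n^2$, some shape with $n$ non-root vertices and $m$ edges needs at least $2^{m-2n+1}-1$ star gates and $2^{m-2n+1}-2$ meet gates.*
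3. *Suppose it is robust under strict simulations between reducible flow graphs. For $n\ge2$, some reducible shape with $n$ non-root vertices needs at least $2^{n-1}-1$ star gates and $2^{n-1}-2$ meet gates.*

*Parts (2) and (3) hold even if competitiveness and robustness are required only for the polyhedral operator on one variable.*

The proof is in Appendix A.3. Part (1) matches the cost of $\mathcal B_0$ exactly, and part (2) matches that of $\mathcal B$ up to a factor $2^{O(n)}$. Part (2) with $n=3$ and $m=7$ also answers the literal form of the question about irreducible graphs. No competitive generic algorithm without meets satisfies the theorem of Kincaid and Zhu with the word "reducible" deleted.

## 7 Location-Dependent Changes of Variables

This section strengthens Theorem 2 for transition formulas (Example 3.1). Transformations such as register renaming relate the variables of two programs differently at different locations.

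A **located simulation** is a map $(h,E_0)$ together with an affine function $f_v:\mathbb Q^X\to\mathbb Q^Y$ for each $v\in V_G$. For every edge $e=(u,v)$ and transition $(s,s')\in w_G(e)$, we require $f_u(s)=f_v(s')$ if $e$ is silent, and $(f_u(s),f_v(s'))\in w_H(h(e))$ otherwise. Robustness now means that $f_r\times f_v$ maps the summary at $v$ into the summary at $h(v)$, and that $f_r$ maps the termination summary of $G$ into that of $H$.

Let $Q$ be a square matrix indexed by $T$. Encode a location $p\in T$ and a state $s$ as the vector $\epsilon_p(s)\in(\mathbb Q\times\mathbb Q^X)^T$ that is $(1,s)$ in block $p$ and zero elsewhere. The relation

$$\widehat Q=\{(\epsilon_p(s),\epsilon_q(s')):p,q\in T,\ (s,s')\in Q(p,q)\}$$

is a transition formula of size polynomial in that of $Q$. We replace (2) by

$$Q^\circledast(p,q)=\{(s,s'):(\epsilon_p(s),\epsilon_q(s'))\in\widehat Q^{\,*}\},\qquad Q^\Omega(p)=\{s:\epsilon_p(s)\in\widehat Q^{\,\omega}\}.\tag{6}$$

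**Theorem 4.** *Consider any robust analysis of transition formulas over linear maps.*

1. *Block elimination with (6) in place of (2) satisfies Theorem 2, and its robustness statements hold for located simulations.*
2. *With (6), the summary $v\mapsto(I+W)^\circledast(r,v)$ is sound and is robust under all located simulations. It applies $(-)^*$ once, and it is exact whenever that application is exact.*

*Proof.* A finite or infinite run through the entries of $Q$ encodes to a run of $\widehat Q$. This is the only property of (2) used in the proof of soundness.

The linear map that adds up the $\mathbb Q^X$-parts of all blocks sends $\epsilon_p(s)$ to $s$. It is therefore a simulation from $\widehat Q$ to $\Sigma Q$. Since $(-)^*$ and $(-)^\omega$ are robust, (6) is at most (2). Precision follows by monotonicity and the argument of Appendix A.2.

For robustness, let $P\Vdash P'$ now mean that $f_p\times f_q$ maps $P(p,q)$ into $P'(h(p),h(q))$ for all $p,q$, and likewise for vectors. Sums, products, and meets preserve this relation, and (5) holds by definition. It remains to check (4).

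Write $f_p(s)=C_ps+d_p$. Let $\Phi$ be the linear map that sends $(t,s)$ in block $p$ to $(t,C_ps+td_p)$ in block $h(p)$. Then $\Phi(\epsilon_p(s))=\epsilon_{h(p)}(f_p(s))$. If $Q\Vdash Q'$, then $\Phi$ is a linear simulation from $\widehat Q$ to $\widehat{Q'}$. Both $(-)^*$ and $(-)^\omega$ preserve it, which gives (4). The rest of the proof of Theorem 2 is unchanged.

In part (2), robustness follows from (4) and $I+W\Vdash I+W'$. Soundness and exactness hold because the runs of $\widehat{I+W}$ from $\epsilon_r(s)$ are the encoded executions of $G$ from $s$, with repeated states allowed. ∎

Part (2) does not conflict with Theorem 3. The encoding is not a circuit over the original variables, and we do not claim that this summary is as precise as vertex elimination.

## 8 Conclusion

For robust analyses with conjunction, neither reducibility nor loop preservation is needed for robust summarization, and termination analysis needs only the absence of silent cycles. Vertex elimination itself is robust exactly under uniform maps. Among generic algorithms that keep its precision, removing either restriction requires conjunction and exponentially many iteration operations.

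Our lower bounds do not cover algorithms that inspect or re-encode transition formulas. It remains open whether such an algorithm can combine the precision of Theorem 2 with a polynomial number of iteration operations on formulas of polynomial size.

## A Proofs

### A.1 Proof of Theorem 1

We first describe the result of vertex elimination in terms of paths. For a non-empty path $\pi=e_1\cdots e_k$ with interior vertices $v_1,\dots,v_{k-1}$, define

$$\hat w(\pi)=w(e_1)\,b_{v_1}^*\,w(e_2)\cdots b_{v_{k-1}}^*\,w(e_k).$$

Call $a$ the **finite join** of a family if $a$ bounds every member and is a sum of finitely many members.

**Lemma 1.** *In a Pre-Kleene analysis, $b_v$ is the finite join of $\hat w(\pi)$ over the $v$-cycles $\pi$. For $v\ne r$, the summary $[\![G]\!]_<(v)$ is the finite join of $\hat w(\pi)b_v^*$ over the paths $\pi$ from $r$ to $v$.*

*Proof.* For an initial segment $U$, let $t_q=b_q^*$ if $q\in U$, and $t_q=1$ otherwise. We show that $w_U(p,q)$ is the finite join of $\hat w(\pi)t_q$ over the non-empty paths $\pi$ from $p$ to $q$ with interior in $U$. Both statements are special cases. This is clear for $U=\emptyset$.

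Now add the next vertex $v$ to $U$. The new weight is a finite sum of the required form, by distributivity and the identity $\hat w(\pi_1)b_v^*\hat w(\pi_2)=\hat w(\pi_1\pi_2)$ for paths that meet at $v$.

For the bound, cut a path at its $j$ interior visits to $v$. If $q\ne v$ and $j=0$, its term is at most $w_U(p,q)$. If $q\ne v$ and $j\ge1$, its term is at most $w_U(p,v)(b_v^*b_v)^{j-1}b_v^*w_U(v,q)$. If $q=v$, its term is at most $w_U(p,v)(b_v^*b_v)^jb_v^*$. Since $b_v^*b_vb_v^*\le b_v^*$, each of these is at most $w_{U\cup\{v\}}(p,q)$. ∎

*Proof that (1) implies (2).* Take $k_v=0$ when there is no $v$-cycle. We show by induction along $<$ that

$$b_v\Vdash_f b_{h(v)}^{\,k_v}.\tag{7}$$

By unrolling, (7) implies $b_v^*\Vdash_f b_{h(v)}^*$. If $k_v=0$, it also implies $b_v^*\Vdash_f1$.

Let $x=h(v)$, and let $\pi$ be a $v$-cycle whose image is the concatenation of $x$-cycles $\sigma_1\cdots\sigma_{k_v}$. Every interior vertex $u$ of $\pi$ with $h(u)=x$ has $k_u=0$. Otherwise, inserting a $u$-cycle into $\pi$ would give a $v$-cycle whose image has $k_v+k_u>k_v$ edges with source $x$.

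Now simulate $\hat w(\pi)$ factor by factor. Replace the weight of a silent edge by $1$, and the weight of any other edge by that of its image. Replace $b_u^*$ by $1$ if $h(u)=x$, and by $b_{h(u)}^*$ otherwise. The induction hypothesis justifies this, since $u<v$. Vertices joined by silent edges have the same image, so their stars merge by transitivity. Hence

$$\hat w(\pi)\Vdash_f\hat w(\sigma_1)\cdots\hat w(\sigma_{k_v})\le b_x^{k_v},$$

and Lemma 1 gives (7).

Next let $\pi$ be a path from the root to $v\ne r_G$. Replace the edge weights as before, and replace every $b_u^*$ by $b_{h(u)}^*$, noting that $b_{r_H}^*=1$. If $h(\pi)$ is non-empty, we get $\hat w(\pi)b_v^*\Vdash_f\hat w(h(\pi))b_{h(v)}^*$. If it is empty, then $h(v)=r_H$ and $\hat w(\pi)b_v^*\Vdash_f1$. In both cases the right side is at most $[\![H]\!]_<(h(v))$, and Lemma 1 gives (2).

Finally, suppose the map is divergence-free. If there is a $v$-cycle, then $k_v\ge1$, so $b_v^\omega\Vdash_f(b_{h(v)}^{k_v})^\omega\le b_{h(v)}^\omega$. Otherwise $b_v^\omega=0^\omega=0$. Multiplying by the summaries and summing over $v$ proves the statement about termination. ∎

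The converse uses an algebra that can iterate only the loops of a given ordered shape $H$. Let $C_x$ be the set of $x$-cycles of $H$. Call a language over $E_H$ **tame** if it is contained in $C_x^k$ for some vertex $x$ and some $k\ge0$.

Let $A_H$ consist of all languages over $E_H$ and a new greatest element $\top$. Products involving $\top$ equal $\top$, except that $\emptyset$ remains a zero. Define $a^*$ to be the Kleene closure of $a$ if $a$ is tame, and $\top$ otherwise.

**Lemma 2.** *The algebra $A_H$ is a Pre-Kleene robust analysis with meets over the category with one arrow. If each edge $e$ of $H$ has weight $\{e\}$, then no summary $[\![H]\!]_<(x)$ is $\top$.*

*Proof.* Languages have no zero divisors, so $A_H$ is an idempotent semiring. It is clearly a lattice. Subsets and powers of tame languages are tame, which gives monotonicity and unrolling. The other laws are immediate.

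For the second statement, we show $b_x\subseteq C_x$ by induction along $<$. For $y<x$, the body $b_y$ is tame, and $b_y^*$ consists of concatenations of $y$-cycles. Inserting these into an $x$-cycle gives an $x$-cycle, so Lemma 1 applies. Thus no star taken during elimination equals $\top$. ∎

*Proof that (2) implies (1).* Weight $H$ as in Lemma 2. Give each silent edge of $G$ weight $1$, and each other edge $e$ weight $\{h(e)\}$. Suppose uniformity fails at $v$, and let $L$ be the set of images of $v$-cycles.

The set $L$ is non-empty, and its non-empty paths start at $h(v)$. So if $L\subseteq C_x^k$, then $k=0$ or $x=h(v)$, and either case gives uniformity at $v$. Hence $L$ is not tame. By Lemma 1 we have $b_v\ge L$, so $b_v^*=\top$. Since $v$ is reachable, $[\![G]\!]_<(v)=\top$. By Lemma 2, this contradicts (2). ∎

### A.2 Proof of Theorem 2: Soundness and Precision

*Soundness.* We use two properties of (2). First, $Q^k\le Q^\circledast$ for all $k\ge0$. Second, for transition formulas, $Q^\Omega(p)$ contains every state that starts an infinite run through the entries of $Q$ from index $p$.

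We show by induction on $|U|$ that $P_{Z,U}(p,q)$ bounds the weight of every $(Z,U)$-path from $p$ to $q$. For transition formulas, we also show that $N_{Z,U}(p)$ contains every state that starts an execution along an infinite $(Z,U)$-path from $p$. For $U=\emptyset$, both statements follow from the two properties.

Fix $\emptyset\ne T\subseteq U$, and cut a $(Z,U)$-path after each edge that lies outside $Z$ and ends in $T$. A piece that ends at a cut is a $(Z,U\setminus T)$-path followed by one such edge. Its weight is bounded by the corresponding entry of $D$, which is an entry of $Q$ if the piece starts in $T$. There are three cases.

- With no cuts, the path is covered by $P$ or $N$.
- With a positive finite number of cuts, it is covered by $DQ^\circledast P[T,V]$ or $DQ^\circledast N[T]$.
- With infinitely many cuts, it is covered by $DQ^\Omega$.

So each conjunct (3) covers the path, and so does their meet. Every path is a $(Z,V)$-path for every $Z$, which proves part (1). ∎

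*Precision.* For $Z=\emptyset$, $U=V$, and $T=\{r\}$, we have $D=0$, since no edge enters the root. Hence $\mathcal B\le\mathcal B_0$ and $\mathcal B^\omega\le\mathcal B_0^\omega$.

Fix an order. For an initial segment $U$ not containing $r$, let $P=P_{\emptyset,U}$ and $N=N_{\emptyset,U}$. We show that for all $p\notin U$:

- (a) $P(p,q)\le w_U(p,q)$ for $q\in U$, and $P(p,q)\le I(p,q)$ for $q\notin U$;
- (b) $(PW)(p,q)\le w_U(p,q)$ for $q\notin U$;
- (c) $N(p)\le\sum_{u\in U}w_U(p,u)\,b_u^\omega$.

These hold for $U=\emptyset$. Let $v\ne r$ be the next vertex, and let $P^+$ and $N^+$ be the values for $U\cup\{v\}$. Consider the conjunct $T=\{v\}$. By (b), we have $D(p,v)\le w_U(p,v)$ and $Q\le b_v$. So for $p\notin U\cup\{v\}$,

$$P^+(p,q)\le P(p,q)+w_U(p,v)\,b_v^*\,P(v,q),$$

$$N^+(p)\le N(p)+w_U(p,v)\bigl(b_v^\omega+b_v^*N(v)\bigr).$$

Substituting (a) into the first inequality proves (a) for $U\cup\{v\}$. Here we use $P(p,v)=0$ and $P(v,v)\le1$ when $q=v$, and $P(v,q)=0$ when $q\notin U\cup\{v\}$. Multiplying the first inequality on the right by $W$ and substituting (b) proves (b).

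Substituting (c) into the second inequality gives $b_u^\omega$ the coefficient $w_{U\cup\{v\}}(p,u)$ for $u\in U$. It gives $b_v^\omega$ the coefficient $w_U(p,v)\le w_{U\cup\{v\}}(p,v)$. This proves (c).

Part (2) is now (a) and (c) for $U=V\setminus\{r\}$ and $p=r$. ∎

### A.3 Proof of Theorem 3

The plan is to show that each of many simulations needs a star gate, and that no gate can serve two of them.

Let $K$ be a strongly connected subgraph of a shape, with at least one edge. A language is **full** for $K$ if every non-empty path in $K$ is a factor (a contiguous subword) of one of its words. A gate is full if its language is. The output gate of any vertex of $K$ is full. A **critical** gate is a full star gate whose argument is not full.

A **marking** is a set of gates with the following properties:

- All arguments of a marked sum or star gate are marked.
- Both arguments of a marked product gate with non-empty language are marked.
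- At least one argument of a marked meet gate is marked.

**Lemma 3.** *Let $g$ be a full gate in a circuit with $t$ meet gates. There is a set of at most $t+1$ critical gates that intersects every marking containing $g$.*

*Proof.* No input is full, since $K$ has arbitrarily long paths. Both arguments of a full meet gate are full.

If $L_1\cup L_2$ or $L_1L_2$ is full, then $L_1$ or $L_2$ is full. Otherwise, choose non-empty paths $\pi_i$ in $K$ such that $\pi_i$ is not a factor of any word in $L_i$. Join them into a path $\pi_1\rho\pi_2$ in $K$. This path is not a factor of a word in $L_1\cup L_2$. An occurrence in $w_1w_2\in L_1L_2$ would put $\pi_1$ inside $w_1$ or $\pi_2$ inside $w_2$, which is also impossible.

Draw arcs from each full meet gate to both arguments, and from every other full, non-critical gate to one fixed full argument. Suppose $\ell$ gates are reachable from $g$ along these arcs, of which $s$ are critical. Among them there are at least $\ell-1$ and at most $\ell-s+t$ arcs, so $s\le t+1$. In any marking that contains $g$, we can follow arcs through marked gates until we reach one of these $s$ gates. ∎

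*Proof of part (1).* Fix $\emptyset\ne T\subseteq U\subseteq V\setminus\{r\}$ in $K_n$. List the non-empty sets among

$$U\setminus T,\qquad T,\qquad V\setminus(U\cup\{r\})$$

in this sequence, and let $j\le3$ be their number. Let $H=K_j$, with the order supplied by competitiveness. Let $h$ be the strict map that sends the listed sets to the non-root vertices of $H$ in increasing order. Write $h(T)=\{y\}$.

Work in $A_H$. Weight $H$ as in Lemma 2, and give each edge $e$ of $K_n$ weight $\{h(e)\}$. By robustness, competitiveness, and Lemma 2, no output of the circuit for $K_n$ is $\top$.

By induction on the circuit, a gate with language $L$ has value at least $h(L)$. It follows that the gates whose value is not $\top$ form a marking. Apply Lemma 3 to the subgraph $K$ induced by $U$. We obtain a marked critical gate. Its argument has a tame value, so the language $L$ of that argument satisfies $h(L)\subseteq C_x^k$ for some $x$ and $k$. Moreover, $L^*$ is full and $L$ is not. Since $h$ erases no edge, $k\ge1$.

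We claim that $x=y$. If $x<y$, then no self-loop at a vertex of $T$ occurs in $L$, so $L^*$ is not full. If $x>y$, then every word of $L$ begins with an edge outside $K$. A path of $K$ that occurs in a word of $L^*$ then lies inside a single word of $L$, so $L$ is full. Both cases are impossible.

We can now recover $U$ and $T$ from $L$.

- The set $U$ consists of the endpoints of the edges that occur in $L$. Indeed, $y$-cycles visit only vertices that are at most $y$, and every self-loop in $K$ occurs by fullness.
- The set $T$ consists of the sources of the first letters of words in $L$. Such a source has image $y$, so it lies in $T$. Conversely, for $u\in T$, the path $(u,u)^{k+1}$ occurs in a word of $L^*$. Each word of $L$ has exactly $k$ letters with source in $T$, so this occurrence includes the first letter of some word of $L$.

Thus the $3^n-2^n$ pairs $(T,U)$ give distinct star gates. ∎

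For the remaining parts we use the polyhedral operator (1). A **cost function** $c:E\to\mathbb N$ gives each edge $e$ the weight $\{c(e)\}$, that is, $z'=z+c(e)$. We extend $c$ additively to words.

**Lemma 4.** *Let $g$ be a gate that is full for $K$. Suppose there are $\ell$ cost functions whose restrictions to the closed paths of $K$ are non-zero and pairwise non-proportional, and under each of which $g$ evaluates to a subset of $\mathbb N$. Then the circuit has at least $\ell$ star gates and $\ell-1$ meet gates.*

*Proof.* Fix one of the cost functions $c$. Every gate evaluates to a set of non-negative rationals, and a gate with language $L$ has a value that contains $c(L)$.

By (1), the star of a set with at least two points contains a ray $[d,\infty)$. It follows by induction that every value is contained in $\mathbb N$ or contains a ray. The property of containing a ray is preserved by stars, by union with any set, by addition of any non-empty set, and by intersection with another such set. Hence the gates whose value is contained in $\mathbb N$ form a marking. The argument of a marked star gate has at most one point, so $c$ is constant on its language.

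By Lemma 3, it suffices to show that no critical gate is marked for two of the cost functions. Suppose $L^*$ is full, and that $c$ and $c'$ have constant values $k$ and $k'$ on $L$. Let $\pi$ be a non-empty closed path in $K$, and let $i\ge1$. Then $\pi^i$ occurs in a concatenation of words of $L$. This occurrence contains some number $j$ of whole words and parts of at most two more, so

$$jk\le i\,c(\pi)\le(j+2)k,\qquad jk'\le i\,c'(\pi)\le(j+2)k'.$$

Neither function vanishes on all closed paths, so $k,k'>0$. Therefore $i\,|c(\pi)/k-c'(\pi)/k'|\le2$ for every $i$. This gives $c/k=c'/k'$ on closed paths, a contradiction. ∎

*Proof of part (2).* Let $K$ be a strongly connected graph with $n$ vertices, $m-n$ edges, and no self-loops. Form $G$ by adding a root with an edge to every vertex. Each vertex of $K$ dominates only itself, so $G$ has no local cycles. Every map out of $G$ is therefore loop-preserving.

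Choose a spanning tree of $K$ directed away from some vertex $v$. There are $m-2n+1$ edges of $K$ outside the tree. For each non-empty set $J$ of these edges, let $c_J$ be its indicator function.

Let $H$ have an edge $r\to x$ of cost $0$ and a self-loop at $x$ of cost $1$. Send every vertex of $K$ to $x$, and make the edges of $K$ outside $J$ silent. This is a stuttering simulation from $G$, with costs $c_J$, to $H$. Since $[\![H]\!]_<(x)=\mathbb N$, the output at $v$ is contained in $\mathbb N$.

A function on the edges of $K$ that vanishes on the tree and sums to zero along all closed paths is zero. To see this for an edge $(p,q)$, compare the tree path to $q$ with the tree path to $p$ followed by $(p,q)$, and close both with the same path to $v$. Applying this fact to $c_J$ and to $c_J-\lambda c_{J'}$ shows that the $2^{m-2n+1}-1$ functions $c_J$ satisfy the hypotheses of Lemma 4. ∎

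*Proof of part (3).* Let $G$ have an edge $r\to u$ and cycles $u\to v_i\to u$ for $1\le i\le n-1$. Let $H$ have edges $r\to x$ and $x\to y$ of cost $0$, and edges $x\to x$ and $y\to x$ of cost $1$. Both shapes are reducible. The only admissible order of $H$ has $y<x$, and it gives $[\![H]\!]_<(x)=\mathbb N$.

For $J\subseteq\{1,\dots,n-1\}$, map $u$ and the vertices $v_i$ with $i\in J$ to $x$, and map the other $v_i$ to $y$. Give each edge of $G$ the cost of its image. This is a strict simulation, so the output at $u$ is contained in $\mathbb N$.

The $i$th cycle has cost $2$ if $i\in J$, and cost $1$ otherwise. The only distinct proportional vectors in $\{1,2\}^{n-1}$ are the two constant ones. Lemma 4 therefore applies with $\ell=2^{n-1}-1$. ∎
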